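# Continuous D-Gap Error Bounds and Their Sharp Orders for Strongly Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Charitha [4] introduced two D-gap functions for the weak vector equilibrium problem. Under Lipschitz and strong monotonicity assumptions, each bounds the distance to a solution with order 1/2. Under the same assumptions, we ask whether this solution can depend continuously on the test point. For the scalarization-free function it can, on every closed convex feasible set and with an arbitrarily small loss in the constant. For the scalarized function it cannot in general, and the best order valid for all problems is 1/4. For vector variational inequalities, we obtain order 1/2 under affine or linearly independent smooth convex constraints, and order 1/3 under nondegenerate semidefinite and second-order cone constraints. Every nonpolyhedral semialgebraic cone carries a two-criteria problem on which 1/3 cannot be exceeded.

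**Key words:** *vector equilibrium problem, D-gap function, error bound, Hölder retraction, strongly monotone*

**Mathematics Subject Classification:** *49J40, 90C29, 90C31, 90C33*

## 1 Introduction

Vector equilibrium problems cover both multiobjective optimization and vector variational inequalities. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f=(f_1,\dots,f_m):\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ vanish on the diagonal. We consider

$$weakVEP:\qquad\text{find }x\in K\text{ with }f(x,y)\notin-\operatorname{int}\mathbb R^m_+\text{ for every }y\in K,$$

and denote its solution set by $X^*$. The choice $f_i(x,y)=\langle F_i(x),y-x\rangle$ gives the weak vector variational inequality (VVI).

Yamashita, Taji and Fukushima [17] obtained a global error bound for scalar variational inequalities from the D-gap function. Charitha and Dutta [5] treated VVIs. For $weakVEP$, Charitha [4] defined a scalarized D-gap function $\phi_{\alpha\beta}$ and a scalarization-free one $\zeta_{\alpha\beta}$. The square root of either bounds $d(x,X^*)$ up to a constant. Related bounds for vector optimization appear in [16, 8].

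These results concern one test point at a time. The statement of [4, Theorem 4.5] uses one scalarization weight for all $x$, which would force $X^*$ to be a singleton. Its proof gives a weight depending on $x$. This raises the question of how regularly the nearby solution can depend on $x$.

A *retraction* is a continuous map $R:\mathbb R^n\to X^*$ that fixes $X^*$ pointwise. We say that a gap function $p$ gives a *continuous error bound of order* $\kappa$ if some retraction satisfies $\|x-R(x)\|\le Cp(x)^\kappa$ on each bounded set, where $C$ may depend on the set.

Under the assumptions of Section 2, we prove that $\zeta_{\alpha\beta}$ always has order 1/2. For $\phi_{\alpha\beta}$, the answer depends on the constraints:

| Class of problems | Hölder exponent of $R$ on bounded sets | Order for $\phi_{\alpha\beta}$ |
|---|---|---|
| VVI with affine, or linearly independent convex $C^2$, inequalities | $1$ | $1/2$ |
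| VVI with nondegenerate semidefinite and second-order cone constraints | $2/3$ | $1/3$ |
| $weakVEP$ on any closed convex set | $1/2$ | $1/4$ |

Every entry is attained, and the last two rows are optimal for their classes. The examples showing this are least squares problems with two and three objectives.

The closest earlier results concern the shape of $X^*$. Connectedness for strongly monotone VVIs is proved in [10]. The parametrization of unconstrained strongly convex Pareto sets by weights is studied in [7, 12]. Ricceri [11] proved that fixed point sets of convex-valued contractions are absolute retracts; see also [6]. Svaiter [15] found the sharp Hölder exponent 1/2 for the multiobjective steepest descent direction, which concerns one step rather than a map onto $X^*$. We know of no earlier determination of how constraints affect the regularity of a retraction onto $X^*$.

Section 2 recalls the D-gap functions. Section 3 treats arbitrary feasible sets, and Section 4 treats the two classes of VVIs. Section 5 contains the lower bounds.

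## 2 D-Gap Functions

The following assumptions hold throughout.

**Assumption A.** Each $f_i(x,\cdot)$ is convex and differentiable on $\mathbb R^n$, for every $x\in\mathbb R^n$.

C1) Each $\nabla_yf_i(\cdot,y)$ is $L$-Lipschitz, for every $y$.

C2) There is $\mu>0$ such that $\langle\nabla_yf_i(x,y)-\nabla_yf_i(x',y),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $i,x,x',y$.

For a VVI, these say that the $F_i$ are Lipschitz and strongly monotone.

The regularizer $H$ satisfies B1)–B5) of [4]. That is, $H$ is $C^1$, nonnegative and zero exactly on the diagonal, $H(x,\cdot)-\lambda\|\cdot\|^2$ is convex for a fixed $\lambda>0$, and $\nabla_yH(x,\cdot)$ is $L_H$-Lipschitz. In particular,

$$\lambda\|x-y\|^2\le H(x,y)\le\tfrac12L_H\|x-y\|^2 .$$

The letter $C$ denotes constants that may depend on the problem, including $m$ and $n$.

Let $S^m$ be the unit simplex, and write $f_\xi=\langle\xi,f\rangle$ for $\xi\in S^m$. The map $x\mapsto\nabla_yf_\xi(x,x)$ is continuous and $\mu$-strongly monotone. Hence there is a unique $s(\xi)\in K$ with $f_\xi(s(\xi),\cdot)\ge0$ on $K$. Strong monotonicity also shows that $s$ is bounded and Lipschitz. By scalarization [4, Theorem 2.1], $X^*=s(S^m)$, so $X^*$ is compact. Write $d(x)=d(x,X^*)$.

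For $0<\alpha<\beta$, define

$$\psi_\alpha(x,\xi)=-\min_{y\in K}\{f_\xi(x,y)+\alpha H(x,y)\},$$

$$\phi_\alpha(x)=\min_{\xi\in S^m}\psi_\alpha(x,\xi)=-\min_{y\in K}\{\max_if_i(x,y)+\alpha H(x,y)\}.$$

The last equality is the minimax theorem. Denote the minimizers over $K$ by $y_\alpha(x,\xi)$ and $y_\alpha(x)$, respectively. The D-gap functions are

$$\phi_{\alpha\beta}(x)=\min_{\xi\in S^m}\{\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\},\qquad\zeta_{\alpha\beta}=\phi_\alpha-\phi_\beta .$$

We use the following inequalities from [4, Proposition 3.4, (3.14) and Theorem 4.3], with $c=(L+\beta L_H)/\mu$:

$$(\beta-\alpha)H(x,y_\beta(x,\xi))\le\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\le(\beta-\alpha)H(x,y_\alpha(x,\xi)),\tag{2.1}$$

$$(\beta-\alpha)H(x,y_\beta(x))\le\zeta_{\alpha\beta}(x),\qquad\|x-s(\xi)\|\le c\|x-y_\beta(x,\xi)\|.\tag{2.2}$$

Integrating C1) and C2) along segments gives

$$|f_i(x,y)-f_i(x,z)-f_i(x',y)+f_i(x',z)|\le L\|x-x'\|\|y-z\|,\tag{2.3}$$

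$$f_i(x,y)+f_i(y,x)\le-\mu\|x-y\|^2.\tag{2.4}$$

Since $\nabla_yf_i$ is locally bounded, (2.3) with $z=x$ shows that $f$ is Lipschitz on bounded sets. For $s=s(\xi)$ and $y\in K$, (2.3) with $x'=s$ gives

$$f_\xi(x,s)\le f_\xi(x,y)+L\|x-s\|\|y-s\|.\tag{2.5}$$

**Lemma 2.1.** *We have $C^{-1}d(x)^2\le\phi_{\alpha\beta}(x)\le Cd(x)^2$ on $\mathbb R^n$. Consequently, a retraction that is $\theta$-Hölder on bounded sets, $0<\theta\le1$, gives $\phi_{\alpha\beta}$ a continuous error bound of order $\theta/2$.*

*Proof.* The left inequality follows from (2.1) and (2.2). For $y=y_\alpha(x,\xi)$ and $s=s(\xi)$, minimality of $y$ and (2.5) give

$$\alpha H(x,y)\le\alpha H(x,s)+L\|x-s\|\|y-s\|.$$

Therefore

$$\|x-y_\alpha(x,\xi)\|\le C\|x-s(\xi)\|.\tag{2.6}$$

Choosing $s(\xi)$ nearest to $x$ and using (2.1) proves the right inequality. Finally, comparison with a nearest solution gives $\|x-R(x)\|\le d(x)+Cd(x)^\theta$ on bounded sets. □

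## 3 Continuous Error Bounds

The constant in [4, Theorem 4.6] is $c/\sqrt{\lambda(\beta-\alpha)}$. Requiring continuity costs an arbitrarily small fraction of it.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there is a retraction $R$, Hölder with exponent $1/2$ on bounded sets, such that*

$$\|x-R(x)\|\le\frac{(1+\varepsilon)c}{\sqrt{\lambda(\beta-\alpha)}}\sqrt{\zeta_{\alpha\beta}(x)}\qquad\forall x\in\mathbb R^n.$$

*In particular, $\phi_{\alpha\beta}$ gives a continuous error bound of order $1/4$.*

*Proof.* Put $r=r(x)=\|x-y_\beta(x)\|$. For small constants $\gamma,\tau>0$, seek $\xi\in S^m$ with

$$\psi_\beta(x,\eta)-\psi_\beta(x,\xi)+\langle\gamma r^2\xi-\tau f(x,s(\xi)),\eta-\xi\rangle\ge0\qquad\forall\eta\in S^m.\tag{3.1}$$

The function $\psi_\beta(x,\cdot)$ is convex and continuous on $S^m$. Compose its proximal map on $S^m$ with $\xi\mapsto\xi-\gamma r^2\xi+\tau f(x,s(\xi))$. Brouwer's theorem gives a fixed point, which solves (3.1).

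*Step 1: the error bound.* Write $s=s(\xi)$, $y=y_\beta(x,\xi)$ and $y^*=y_\beta(x)$. Let $\xi^*$ minimize $\psi_\beta(x,\cdot)$. Strong convexity and $f_\xi\le\max_if_i$ give

$$\beta\lambda\|y-y^*\|^2\le\psi_\beta(x,\xi)-\phi_\beta(x).\tag{3.2}$$

This holds for every weight, so in particular $y^*=y_\beta(x,\xi^*)$. By (2.5), the definition of $\psi_\beta$, and (2.2),

$$f_\xi(x,s)-f_{\xi^*}(x,s)\le-\psi_\beta(x,\xi)+L\|x-s\|\|y-s\|+\phi_\beta(x)+\beta H(x,s)\le C_1\|x-y\|^2,$$

where $C_1=Lc(c+1)+\beta L_Hc^2/2$. Taking $\eta=\xi^*$ in (3.1) and using (3.2), we get

$$\beta\lambda\|y-y^*\|^2\le\gamma r^2+\tau C_1\|x-y\|^2.$$

Now $\|x-y\|\le r+\|y-y^*\|$. For sufficiently small $\gamma,\tau$, independent of $x$, it follows that $\|x-y\|\le(1+\varepsilon)r$. Hence

$$\|x-s\|\le(1+\varepsilon)cr.\tag{3.3}$$

We also require $\tau\le\gamma\mu/(4mL^2c^2)$.

*Step 2: continuity.* Let $x,x'$ lie in a fixed bounded set, and let $\xi,\xi'$ solve the corresponding problems (3.1). Use primes for the quantities belonging to $x'$, and assume $r\ge r'$.

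By (2.6), with $\beta$ in place of $\alpha$, all relevant minimizers lie in a bounded set. Thus $\psi_\beta$ is Lipschitz in $x$ there, uniformly in the weight. Adding the strong convexity inequalities for $y_\beta(x)$ and $y_\beta(x')$, as in [15], gives $\|y_\beta(x)-y_\beta(x')\|^2\le C\|x-x'\|$. Hence $|r-r'|^2\le C\|x-x'\|$.

Adding the two instances of (3.1), and replacing $f(x',s')$ by $f(x,s')$, yields

$$\tau\langle f(x,s')-f(x,s),\xi-\xi'\rangle+\gamma\langle r^2\xi-r'^2\xi',\xi-\xi'\rangle\le C\|x-x'\|.\tag{3.4}$$

We have $f_\xi(s,s')\ge0$, while (2.4) gives $f_{\xi'}(s,s')\le-\mu\|s-s'\|^2$. By (2.3) and (3.3), the first inner product in (3.4) is therefore at least

$$\mu\|s-s'\|^2-2\sqrt m\,Lcr\|s-s'\|\|\xi-\xi'\|\ge\frac\mu2\|s-s'\|^2-\frac{2mL^2c^2}{\mu}r^2\|\xi-\xi'\|^2.$$

The second inner product is at least $\frac12r^2\|\xi-\xi'\|^2-2|r-r'|^2$. Our choice of $\tau$ now gives

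$$\|s-s'\|^2\le C\|x-x'\|.$$

Taking $x=x'$ shows that $R(x):=s(\xi)$ is well defined. If $x\in X^*$, then $r=0$, so $R(x)=x$. The stated bounds follow from (3.3), (2.2) and Lemma 2.1. □

## 4 A Special Case: Continuous Error Bounds for VVI

For VVIs we build retractions by interpolating the weights of nearby solutions. A very small weight can already move the solution substantially, so each weight must be reparametrized.

Given $\xi^1,\dots,\xi^k\in S^m$, put $x_j=s(\xi^j)$ and $F^j=\sum_i\xi^j_iF_i$. Let $W=\{w\in[0,1]^k:\sum_jw_j\ge1\}$. A subscript $w$ denotes a weighted sum, as in $F_w=\sum_jw_jF^j$.

Let $s[w]\in X^*$ solve the variational inequality for $F_w$ on $K$. Then $s[e_j]=x_j$, and $s[\cdot]$ is Lipschitz on $W$, uniformly in the choice of the $\xi^j$. For $0<w_j<1$, define

$$\partial_js[w]=\limsup_{t\downarrow0}\frac{\|s[w+te_j]-s[w]\|}{t}.$$

We use the following condition.

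D($\theta$) For each $k$ there is $C$ with the following property. Whenever $\delta>0$ and $\|x_j-x_l\|\le\delta$ for all $j,l$, there are integrable functions $\omega_j\ge0$ on $(0,1)$ such that

$$\partial_js[w]\le\omega_j(w_j)\quad(w\in W,\ 0<w_j<1),\qquad\int_0^1\omega_j\le C\delta^\theta.$$

It suffices to verify this for small $\delta$, since constant functions work when $\delta$ is bounded away from zero.

**Proposition 4.1.** *If D($\theta$) holds with $0<\theta\le1$, then there is a globally $\theta$-Hölder retraction.*

*Proof.* We adapt Whitney's extension construction [13, Chapter VI]. The set $\mathbb R^n\setminus X^*$ is a union of closed cubes $Q$, with disjoint interiors and diameters $d_Q$, such that $d_Q\le d(Q,X^*)\le4d_Q$. Each cube touches at most $12^n$ cubes, counting itself, and touching cubes have comparable diameters. There are $C/d_Q$-Lipschitz functions $\chi_Q$ with values in $[0,1]$, equal to one on $Q$ and zero on all cubes not touching $Q$.

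Choose a solution $x_Q=s(\xi^Q)$ nearest to $Q$. For each cube $P$, apply D($\theta$) to the cubes $Q$ touching $P$, with $\delta=Cd_P$. This gives functions $\omega_{P,Q}$. Set

$$B_Q(t)=\int_0^t\Big(d_Q^\theta+\sum_{P\text{ touching }Q}\omega_{P,Q}\Big),\qquad w_Q(x)=B_Q^{-1}\big(B_Q(1)\chi_Q(x)\big).$$

Here $B_Q$ is continuous and strictly increasing, and $B_Q(1)\le Cd_Q^\theta$. Define $R(x)=s[w(x)]$ off $X^*$ and $R(x)=x$ on $X^*$.

Any two vectors in $W$ can be joined to their coordinatewise maximum by increasing one coordinate at a time. Integrating along these paths, for weights supported on the cubes touching $P$, gives

$$\|s[w]-s[w']\|\le\sum_Q|B_Q(w_Q)-B_Q(w'_Q)|.$$

Thus $R$ is $Cd_P^{\theta-1}$-Lipschitz on $P$, and $\|R(x)-x_P\|\le Cd_P^\theta$ there.

Let $h=\|x-x'\|$. If $h\le d(x)/2$, integration along the segment gives $\|R(x)-R(x')\|\le Cd(x)^{\theta-1}h\le Ch^\theta$. Otherwise $d(x),d(x')\le3h$, and the second estimate gives $\|R(x)-R(x')\|\le C(h^\theta+h)$. Since $R$ is bounded, the result follows. □

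### 4.1 Inequality constraints

**Theorem 4.2.** *Consider a VVI on $K=\{x:g_i(x)\le0,\ 1\le i\le\ell\}$, with convex $C^2$ functions $g_i$. Assume that all $g_i$ are affine, or that the active gradients are linearly independent at each point of $X^*$. Then there is a Lipschitz retraction $R$, and $\|x-R(x)\|\le C\sqrt{\phi_{\alpha\beta}(x)}$ on $\mathbb R^n$.*

*Proof.* We verify D(1) for small $\delta$. In the linearly independent case, compactness gives $\varepsilon_0>0$ such that the gradients with $g_i(x)\ge-\varepsilon_0$ are uniformly independent for $x\in X^*$.

Let $u_{ij}\ge0$ be KKT multipliers at $x_j$, and put $G_j=F^j+\sum_iu_{ij}\nabla g_i$. Then $G_j(x_j)=0$. In either case the $G_j$ are uniformly Lipschitz on bounded sets. Put $u_i(w)=\sum_jw_ju_{ij}$, and let $I$ be the union of the active sets at the $x_j$.

There is $z\in K$ with $\|z-x_1\|\le C\delta$ at which every constraint in $I$ is active:

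- In the affine case, if this face were empty, $\max_{i\in I}|g_i|$ would have a positive minimum on $X^*$. There are finitely many sets $I$, so this is impossible for small $\delta$. Hoffman's bound [9] now gives $z$.
- In the independent case, use the inverse function theorem to set $g_i(z)=0$ for $i\in I$, keeping the other values $g_i(x_1)\ge-\varepsilon_0$ unchanged.

The point $z$ solves the variational inequality for $F_w-G_w(z)$. Hence $s=s[w]$ satisfies $\mu\|s-z\|\le\|G_w(z)\|\le C\delta$. If $\nu_i$ are multipliers at $s$, then

$$\Big\|\sum_i(u_i(w)-\nu_i)\nabla g_i(s)\Big\|=\|G_w(s)\|\le C\delta.\tag{4.1}$$

We claim that, for a uniform constant $C_2$,

$$u_i(w)>C_2\delta\quad\Longrightarrow\quad g_i(s[w])=0.\tag{4.2}$$

In the independent case this follows directly from (4.1). In the affine case, let $J$ be the active set at $s$. The preceding argument, applied to $x_1,\dots,x_k,s$, gives $z'\in K$ at which $I\cup J$ is active. The vector $v=z'-s$ satisfies $\langle\nabla g_i,v\rangle=0$ on $J$ and $\langle\nabla g_i,v\rangle>0$ on $I\setminus J$. Fix one such vector for each of the finitely many pairs $(I,J)$ that occur. Its inner product with the sum in (4.1) proves (4.2).

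For $s'=s[w+te_j]$ and small $t>0$, strong monotonicity gives

$$\mu\|s'-s\|^2\le-t\langle G_j(s),s'-s\rangle+t\sum_iu_{ij}\langle\nabla g_i(s),s'-s\rangle.$$

If $w_ju_{ij}>C_2\delta$, constraint $i$ is active at both points, so $\langle\nabla g_i(s),s'-s\rangle=O(\|s'-s\|^2)$. Letting $t\downarrow0$, we obtain $\partial_js[w]\le\omega_j(w_j)$ with

$$\omega_j(t)=C\Big(\delta+\sum_iu_{ij}\mathbf 1_{\{tu_{ij}\le C_2\delta\}}\Big).$$

Its integral is at most $C\delta$. Proposition 4.1 gives a Lipschitz retraction. It satisfies $\|x-R(x)\|\le Cd(x)$, and Lemma 2.1 completes the proof. □

### 4.2 Conic constraints

Identify $\mathbb R^n$ with a subspace $V$ of the symmetric $N\times N$ matrices that is closed under squaring, with the trace inner product. Such a space contains $Ex+xE$ and $ExE$ whenever $E,x\in V$. It also contains every spectral function of $x$ that vanishes at zero. Hence the projection of $x\in V$ onto $V_+=\{x\in V:x\succeq0\}$ is the positive part $x_+$.

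Semidefinite cones have this form. So do second-order cones: take the span of the identity and a family of anticommuting traceless symmetric involutions. Block diagonal matrices give products of these cones.

Let $K=\{x\in V_+:Ax=b\}$, where the equations may be absent. A point $x\in K$ is *nondegenerate*, in the sense of [1], if $(A^*u)x=0$ implies $u=0$. Equivalently, $E\mapsto A(Ex+xE)$ is surjective on $V$. For example, all points of the set of correlation matrices are nondegenerate.

**Theorem 4.3.** *Consider a VVI on such a set $K$, and assume that every point of $X^*$ is nondegenerate. Then there is a globally $2/3$-Hölder retraction, and $\phi_{\alpha\beta}$ gives a continuous error bound of order $1/3$.*

*Proof.* We verify D(2/3) for small $\delta$. Put $D=\delta^{2/3}$. Nondegeneracy ensures that multipliers exist, and compactness gives

$$\|u\|\le C\|(A^*u)x\|\qquad(x\in X^*).\tag{4.3}$$

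Thus there are $Z_j=F^j(x_j)+A^*u_j\in V_+$ with $Z_jx_j=0$ and $\|Z_j\|\le C$. Put $G_j=F^j-F^j(x_j)$. Then $s=s[w]$ solves the variational inequality for $G_w+Z_w$ on $K$.

*Step 1: locating $s$.* Obtain $z_0$ from $x_1$ by replacing its eigenvalues below $D$ by zero. Then $\|z_0-x_1\|\le CD$ and $0\preceq z_0\preceq x_1^2/D$. Since $Z_jx_j=0$,

$$\langle Z_j,z_0\rangle\le D^{-1}\operatorname{tr}\big((x_1-x_j)Z_j(x_1-x_j)\big)\le C\delta^2/D=CD^2.$$

Nondegeneracy and the inverse function theorem, applied uniformly near $X^*$, give $E\in V$ with $\|E\|\le CD$ and $z=(I+E)z_0(I+E)\in K$. Moreover,

$$\langle Z_j,z\rangle=\|Z_j^{1/2}(I+E)z_0^{1/2}\|^2\le CD^2.$$

Testing the variational inequality at $z$ gives

$$\mu\|s-z\|^2+\langle Z_w,s\rangle\le\langle Z_w,z\rangle+\|G_w(z)\|\|s-z\|.$$

Therefore

$$\|s-x_1\|\le CD,\qquad\|G_j(s)\|\le CD,\qquad\langle Z_w,s\rangle\le CD^2.\tag{4.4}$$

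Write the optimality conditions at $s$ as $Y=G_w(s)+Z_w+A^*u\in V_+$ and $Ys=0$. Since $\|Z_ws\|^2\le C\langle Z_w,s\rangle$, (4.3) gives $\|u\|\le CD$. Hence

$$\|Y-Z_w\|\le CD.\tag{4.5}$$

*Step 2: reduction to the positive part.* Let $s',Y',u'$ correspond to $w+te_j$, with $t>0$ small. Put

$$\tilde s=(s-Y-tZ_j)_+,\qquad\tilde Y=\tilde s-s+Y+tZ_j,\qquad e=\|\tilde s-s\|+tD.$$

Then $\tilde Y\in V_+$, $\tilde Y\tilde s=0$, and

$$Y'-\tilde Y=G_w(s')-G_w(\tilde s)+A^*(u'-u)+O(e).\tag{4.6}$$

Multiply (4.6) on the right by $s'$. Since $(Y'-\tilde Y)s'=-\tilde Y(s'-\tilde s)$, (4.3) gives $\|u'-u\|\le C(\|s'-\tilde s\|+e)$.

Next take the inner product of (4.6) with $s'-\tilde s$. The left side is nonpositive, and $\|A(s'-\tilde s)\|\le Ce$. Thus $\mu\|s'-\tilde s\|^2\le Ce(\|s'-\tilde s\|+e)$, and so $\|s'-s\|\le Ce$.

Work in a common orthonormal eigenbasis of $s$ and $Y$, with eigenvalues $s_p$ and $y_p$. Then $s_py_p=0$. By [14], the directional derivative of the positive part at $s-Y$ in a direction $B$ has entries

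$$\frac{s_p+s_q}{s_p+s_q+y_p+y_q}B_{pq},$$

except on the block where both $s$ and $Y$ vanish. There it is the positive part of the corresponding block of $B$, which is zero for $B=-Z_j$. Consequently,

$$\partial_js[w]\le CD+C\sum_{p:\,s_p>0}\ \sum_q\frac{s_p}{s_p+y_q}|(Z_j)_{pq}|.\tag{4.7}$$

*Step 3: estimating one entry.* Fix $p,q$ with $s_p>0$. By (4.4) and Weyl's inequality, $s_p+D$ is within a constant factor of some $\sigma\in D+\operatorname{spec}(x_1)$. This finite set does not depend on $w$.

Since $y_p=0$, (4.5) gives $(Z_w)_{pp}\le CD$. Also $s_p(Z_w)_{pp}\le CD^2$ by (4.4). Hence

$$w_j(Z_j)_{pp}\le(Z_w)_{pp}\le CD^2/\sigma.$$

Put $M=Z_w+\sigma I$. By (4.5), its $q$th column has norm at most $C(y_q+\sigma)$. Therefore

$$(Z_j)_{qq}\le C(y_q+\sigma)^2\operatorname{tr}(M^{-1}Z_jM^{-1}).$$

Using $(Z_j)_{pq}^2\le(Z_j)_{pp}(Z_j)_{qq}$, we obtain

$$\frac{s_p}{s_p+y_q}|(Z_j)_{pq}|\le\frac{CD}{\sqrt{w_j}}\Big(\sigma\operatorname{tr}(M^{-1}Z_jM^{-1})\Big)^{1/2}.\tag{4.8}$$

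*Step 4: eliminating the other weights.* We use the Cauchy–Binet device known from weighted least squares [2]. Write each of $Z_1,\dots,Z_k,\sigma I$ as a sum of $N$ matrices $vv^T$, using vectors independent of $w$. Then $M=\sum_lc_lv_lv_l^T$, where each $c_l$ is a coordinate of $w$ or equals one. Furthermore,

$$\sigma\operatorname{tr}(M^{-1}Z_jM^{-1})=\sum_{v,v'}(v^TM^{-1}v')^2,$$

where $v$ runs over the vectors of $Z_j$ and $v'$ over those of $\sigma I$.

For a set $J$ of $N-1$ indices, put $c_J=\prod_{l\in J}c_l$, $a_J=\det(v_J,v)$ and $b_J=\det(v_J,v')$. The Cauchy–Binet formula gives

$$v^TM^{-1}v'=\frac{\sum_Jc_Ja_Jb_J}{\det M},\qquad\det M\ge c_J(w_ja_J^2+b_J^2).$$

Hence, with $h_J=b_J^2/a_J^2$,

$$|v^TM^{-1}v'|\le\sum_{J:\,a_Jb_J\ne0}\frac{\sqrt{h_J}}{w_j+h_J}.$$

Collect all the numbers $h_J$, over all $\sigma,v,v'$, in a list $\mathcal H_j$. This list is independent of $w$, and its length is bounded in terms of $N$ and $k$. By (4.7) and (4.8), we may take

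$$\omega_j(t)=CD\Big(1+\sum_{h\in\mathcal H_j}\frac{\sqrt h}{\sqrt t\,(t+h)}\Big).$$

Every fraction here has integral $\pi$ over $(0,\infty)$. Thus D(2/3) holds, and Proposition 4.1 and Lemma 2.1 apply. □

## 5 Lower Bounds and Examples

Take $F_i(x)=x-a_i$. This VVI describes the weak Pareto points of the objectives $\frac12\|x-a_i\|^2$ on $K$. It satisfies our assumptions with $\mu=L=1$, and

$$X^*=P_K(\operatorname{conv}\{a_1,\dots,a_m\}),$$

where $P_K$ is the metric projection. The first result shows that Slater's condition cannot replace the hypotheses of Theorem 4.2.

**Theorem 5.1.** *Let $K=\{x\in\mathbb R^4:|x_3|\le x_4,\ x_2^2\le x_4\}$, and let*

$$a_1=(0,0,2,-1),\qquad a_2=(0,0,-2,-1),\qquad a_3=(1,1,0,-1).$$

*For every retraction $R$ and every $v\in(0,1/4]$, there is $x$ with $\|x\|\le2v$ such that*

$$\|x-R(x)\|\ge v/2,\qquad\phi_{\alpha\beta}(x)\le Cv^4.$$

*Thus neither the order $1/4$ nor the Hölder exponent $1/2$ in Theorem 3.1 can be increased.*

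*Proof.* The convex hull of the $a_i$ is

$$\Delta=\{(u,u,t,-1):0\le u\le1,\ |t|\le2(1-u)\}.$$

The vectors $(0,0,\pm1,-1)$ are normal to $K$ at $p_\pm=(v,v,\pm v^2,v^2)$. Also,

$$p_\pm+(1+v^2)(0,0,\pm1,-1)=(v,v,\pm(1+2v^2),-1)\in\Delta.$$

Hence $p_\pm\in X^*$.

Suppose that $z=P_K(u,u,t,-1)\in X^*$ has $z_3=0$. By symmetry, $z=P_K(u,u,-t,-1)$. The fibers of $P_K$ are convex, so

$$z=P_K(u,u,0,-1)=(u,b,0,b^2),$$

where $b$ minimizes $(b-u)^2+(b^2+1)^2$. Thus $u=3b+2b^3$ and $b\ge0$, which gives $z_1\ge3z_2$.

The third coordinate of $R$ changes sign on the segment $[p_-,p_+]$. Choose $x$ on this segment where it vanishes. Then $3x_2-x_1=2v$, whereas $3R(x)_2-R(x)_1\le0$. Hence $\|x-R(x)\|\ge2v/\sqrt{10}$. Since $d(x)\le v^2$, Lemma 2.1 completes the proof. □

**Theorem 5.2.** *Let $K$ be any nonpolyhedral, closed, convex, semialgebraic cone. There are $a_1,a_2$ such that, for every retraction $R$ and every small $\rho>0$, some $x$ with $\|x\|\le\rho$ satisfies*

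$$\|x-R(x)\|\ge\rho/2,\qquad\phi_{\alpha\beta}(x)\le C\rho^3.$$

*For this problem no order above $1/3$, and no Hölder exponent above $2/3$, is possible. In particular, Theorem 4.3 is sharp.*

*Proof.* Work in the span of the polar cone $K^\circ$, which is also nonpolyhedral. Taking an interior direction of $K^\circ$ as the vertical axis, write $K^\circ$ as the epigraph of a finite sublinear semialgebraic function $g$.

The function $g$ is $C^2$ on an open dense semialgebraic set, and this set has finitely many components [3]. If the Hessian vanished throughout this set, $g$ would be affine on each component. By convexity and density, $g$ would be the maximum of these affine functions, and $K^\circ$ would be polyhedral.

So the boundary of $K^\circ$ is $C^2$ near some point $a$ and has positive curvature there in some tangent direction $v$. Take $a_{1,2}=a\pm v$. By Moreau's decomposition, $X^*$ consists of the points

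$$z(t)=P_K(a+tv)=a+tv-P_{K^\circ}(a+tv),\qquad|t|\le1.$$

For small $t\ne0$, the norm $\|z(t)\|=d(a+tv,K^\circ)$ is comparable to $t^2$. The direction of $z(t)$ is the outer unit normal at $P_{K^\circ}(a+tv)$, which differs from the normal at $a$ by $O(|t|)$. Choose small $t_-<0<t_+$ with $\|z(t_\pm)\|=\rho$. Then

$$\|z(t_+)-z(t_-)\|\le C\rho^{3/2}.$$

Since $z(0)=0$, firm nonexpansiveness gives $t\langle z(t),v\rangle\ge\|z(t)\|^2$. Hence $X^*\cap v^\perp=\{0\}$, and the points $z(t_\pm)$ lie on opposite sides of $v^\perp$. Some $x\in[z(t_-),z(t_+)]$ therefore has $R(x)=0$. It satisfies $\|x\|\ge\rho-C\rho^{3/2}$ and $d(x)\le C\rho^{3/2}$. Apply Lemma 2.1. □

**Example 5.3.** Let $1<p\le2$, $q=p/(p-1)$, $K=\{x\in\mathbb R^3:\|(x_1,x_2)\|_p\le x_3\}$ and $a_{1,2}=(1,\pm1,-1)$. Here $K^\circ=\{y:\|(y_1,y_2)\|_q\le-y_3\}$.

The point $z(t)=P_K(1,t,-1)$ has norm $\rho$ comparable to $|t|^q$, and the second coordinate of its direction is $O(|t|^{q-1})$. By symmetry,

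$$\|z(t)-z(-t)\|=O(|t|^{2q-1})=O(\rho^{(p+1)/p}).$$

The preceding argument excludes every order above $p/(2p+2)$. As $p\downarrow1$, this tends to $1/4$. So no order above $1/4$ serves all cones, even with two criteria in $\mathbb R^3$.

**Remark 5.4.** Suppose that a continuous map fixes $X^*$ pointwise and its iterates converge locally uniformly to solutions. The limit map is then a retraction. On the problem of Theorem 5.1, every such method must travel a distance of order at least $\phi_{\alpha\beta}(x)^{1/4}$ from some starting points $x$ arbitrarily close to $X^*$. Yet a solution lies within $C\phi_{\alpha\beta}(x)^{1/2}$ of each of them.

## 6 Conclusions

The two D-gap functions of [4] give the same pointwise error bound under Assumption A, C1) and C2), but they differ when the nearby solution must be chosen continuously. The bound for $\zeta_{\alpha\beta}$ persists with almost the same constant. The order for $\phi_{\alpha\beta}$ can fall to $1/4$, and no further.

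For VVIs on a semialgebraic cone, order $1/2$ persists for all problems exactly when the cone is polyhedral. Semidefinite and second-order cones attain the best remaining order, $1/3$. We have not determined the exact order for other individual cones, such as those of Example 5.3 with $p<2$.
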